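\documentclass[aps,onecolumn,superscriptaddress]{revtex4}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\partial}
\newcommand{\LL}{\mathcal{L}}
\begin{document}

\title{Prescribing the histogram of a stochastic process driven by Ornstein-Uhlenbeck noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a scalar Langevin equation is driven by white noise, its stationary density and its noise amplitude determine the
drift by an explicit formula. For Ornstein-Uhlenbeck noise no such formula is available. We ask which densities can
occur at all, and prove that every positive $C^1$ probability density on an open interval occurs, for every correlation
time and every positive $C^1$ noise amplitude: there is a continuous drift for which all solutions converge in law to
this density. No condition on its shape or its tails is needed. If the drift may have one upward jump, each such
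density is produced by infinitely many drifts, and the rate of passages through any chosen point can be made
arbitrarily small. Colored noise thus admits barriers that leave no trace in the histogram. For additive noise and a
Gaussian density, by contrast, the linear drift is the only smooth solution whose derivative is integrable against the
density. Uniqueness among all continuous drifts is left open.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Many fluctuating quantities are modeled by an equation of the form
\begin{equation}\label{evolution_X}
\dot X=f(X)+g(X)\,\eta(t),
\end{equation}
with a drift $f$, a noise amplitude $g$ and a random force $\eta$. The simplest Gaussian force with a finite
correlation time $\theta>0$ is the stationary Ornstein-Uhlenbeck process
\begin{equation}\label{evolution_eta}
\theta\,\dot\eta=-\eta+\xi(t),\qquad \left<\xi(t)\xi(t')\right>=\delta(t-t').
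\end{equation}
For white noise, $\theta=0$, the stationary density $p$ of $X$ is tied to the drift by
\begin{equation}\label{white}
f=\frac{g\,(gp)'}{2p}
\end{equation}
(in the Stratonovich sense). One can therefore read the drift off a histogram, or design a drift for a desired
histogram. Inversions of this kind for white noise are studied in \cite{liu25}.

For $\theta>0$, even the passage from $f$ to $p$ is known only approximately for a general nonlinear drift
\cite{haenggi95}. There are expansions for small $\theta$ \cite{martin21}, the unified colored-noise approximation and
its refinements \cite{jung87,corso26}, and results for large $\theta$ or weak noise, which show that $p$ depends
nonlocally on $f$ \cite{fily19,woillez20}. Methods for recovering $f$ rely on the increments of $X$. Lehle and Peinke
\cite{lehle18} fit their conditional moments, and further estimators were given in \cite{willers21,dieball26}. For
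fractional noise, estimation from the stationary law alone was considered in \cite{panloup20}, where identifiability
is assumed in general and verified for perturbations of a linear drift.

Two observations in \cite{lehle18} motivate the present work. In the numerical example given there, a change of
$\theta$ visibly smooths the trajectories but hardly affects the histogram. Moreover, the stationary process obeys the
exact identity $\left<\eta|x\right>=-f(x)/g(x)$, so that
\begin{equation}\label{selfconsistent}
\dot X=g(X)\big[\eta-\left<\eta|X\right>\big].
\end{equation}
The drift has disappeared from this equation, and the law of $X$ takes over its role as the free datum. This suggests
a question. Can the histogram be held {\em exactly} fixed while $\theta$ is changed, and which histograms are possible
for a given $\theta$?

Throughout, $g$ is a positive $C^1$ function and $p$ a positive $C^1$ probability density on an open interval, which
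may be unbounded. A solution is a process with locally Lipschitz paths in this interval that obeys
Eq.~(\ref{evolution_X}) at almost all times. At a jump of $f$, any value between the one-sided limits is admitted. We
say that $f$ {\em realizes} $p$ if every solution, with any initial value, has the following properties:
\begin{itemize}
\item[1)] It does not reach an end of the interval in finite time.
\item[2)] The law of $X(t)$ converges weakly to $p$ as $t\to\infty$.
\item[3)] The fraction of the time $[0,t]$ spent below any level $x$ converges in probability to $\int^x p$.
\end{itemize}

\begin{theorem}\label{thm_exist}
For every $\theta>0$ and all $g$ and $p$ as above, there is a continuous drift that realizes $p$.
\end{theorem}

\begin{theorem}\label{thm_barrier}
Let $\theta$, $g$, $p$ be as in Theorem~\ref{thm_exist}. For every point $x_*$ of the interval and every $\nu>0$, there
is a drift that realizes $p$, is continuous except possibly for a finite upward jump at $x_*$, and whose solutions obey
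\begin{equation}\label{barrier}
\limsup_{t\to\infty}\Pr\big[X(t)<x_*<X(t+\tau)\big]\le\nu\tau\qquad\text{for all }\tau>0.
\end{equation}
As $\nu\to0$, one obtains infinitely many different drifts that realize $p$.
\end{theorem}

\noindent We are not aware of an earlier exact result for densities of arbitrary shape. Theorem~\ref{thm_exist} is a
non-equilibrium counterpart of the existence theorem for the inverse problem of classical statistical mechanics
\cite{chayes84}, but no Gibbs formula is available for its proof. Theorem~\ref{thm_barrier} has no counterpart for
white noise, where Eq.~(\ref{white}) fixes also a piecewise continuous drift.

Our strategy is to solve the problem exactly for a histogram with finitely many bins, and then to let the bin width
tend to zero. The main difficulty is that the discrete drifts might oscillate on the scale of the bins. We exclude this
by means of the probability current, which converges automatically and changes sign where the noise balances the drift.
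Several tools are borrowed. Upwind schemes and their entropy inequalities come from the theory of conservation laws
\cite{crandall80}, and the commutator argument from \cite{diperna89}. The use of the reversed flow is Siegmund's duality
\cite{siegmund76}; see \cite{frydel26} for active particles. Subtracting a conditional mean in order to preserve a
marginal, as in Eq.~(\ref{selfconsistent}), is the idea behind the projected Langevin dynamics of \cite{conforti23}, in
which every component is driven by white noise.

In Sec.~\ref{sec_scaling} the equations are brought into a standard form. The binned problem is solved in
Sec.~\ref{sec_bins}, its limit is taken in Sec.~\ref{sec_limit}, and the limiting drift is identified in
Sec.~\ref{sec_drift}. The two theorems are then obtained in Secs.~\ref{sec_longtime} and \ref{sec_barrier}.
Section~\ref{sec_example} treats the Gaussian density as an example. The longer estimates are proved in the appendices.

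\section{Stochastic force and scaling}
\label{sec_scaling}

\noindent We introduce
\begin{equation}
s=\frac{t}{\theta},\qquad Y=\sqrt{2\theta}\,\eta,\qquad
Z=\sqrt{\frac{2}{\theta}}\int^X\!\frac{dx}{g(x)},\qquad m(Z)=-\sqrt{2\theta}\,\frac{f(X)}{g(X)}.
\end{equation}
With a dot now denoting $d/ds$, Eqs.~(\ref{evolution_X}) and (\ref{evolution_eta}) become
\begin{equation}\label{scaled}
\dot Z=Y-m(Z),\qquad dY=-Y\,ds+\sqrt2\,dW .
\end{equation}
The density $p$ turns into a positive $C^1$ density $\rho$ on an open interval $I$, and $x_*$ into a point $z_*$. Our
task is to find $m$.

The force $Y$ is reversible and has the standard Gaussian density $\gamma$. Its generator and the adjoint are
\begin{equation}
\LL\phi=\phi''-y\phi',\qquad \LL^*u=u''+(yu)'.
\end{equation}
Integrals without a differential are taken over $y\in\mathbb R$, and $v^\pm=\max(\pm v,0)$.

\section{Binned process}
\label{sec_bins}

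\noindent Let $\Delta=1/n$. Choose points $z_i=z_0+i\Delta$, $0\le i\le N$, in $I$, such that $[z_0,z_N]$ exhausts $I$
as $n\to\infty$. Bin $i$ is $(z_{i-1},z_i]$, and $\bar\rho_i$ is the mean of $\rho$ over it.

Both theorems come from one construction, which has a parameter $\mu\in(0,1]$. We prescribe the heights
$\rho_i=c_n\bar\rho_i$, except in the bin containing $z_*$, where $\rho_i=\mu c_n\bar\rho_i$. The factor $c_n\to1$ is
fixed by $\Delta\sum\rho_i=1$. For $\mu<1$ we call this bin and the point $z_*$ {\em marked}. For $\mu=1$ nothing is
marked.

To each inner boundary $z_i$ we attach a number $m_i$ and the velocity $v_i(y)=y-m_i$. A particle jumps from bin $i$ to
bin $i+1$ at the rate $v_i^+(Y)/\Delta$, and back at the rate $v_i^-(Y)/\Delta$. Together with $Y$ this is a Feller
process, which has a stationary law by the Krylov-Bogolyubov argument. Any stationary law has the form
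$\Delta u_i(y)\,dy$ with $\Delta\sum u_i=\gamma$, and it solves
\begin{equation}\label{FP}
j_i-j_{i-1}=\Delta\,\LL^*u_i,\qquad j_i:=v_i^+u_i-v_i^-u_{i+1},\qquad j_0=j_N=0.
\end{equation}
In particular, $u_i\in C^2$. By the strong maximum principle, either $u_i>0$ or $u_i\equiv0$. In the second case
Eq.~(\ref{FP}) makes the neighbors vanish on a half-line, and so all $u_k$ would vanish. Hence all stationary laws have
positive densities. There is therefore only one, and it depends continuously on $(m_1,\ldots,m_{N-1})$.

We write $j_i=v_i\hat u_i$, where $\hat u_i=u_i$ for $v_i>0$ and $\hat u_i=u_{i+1}$ otherwise. Summing
Eq.~(\ref{FP}) gives, for $\phi$ with bounded first and second derivatives,
\begin{equation}\label{tested}
\int j_i\,\phi=\Delta\sum_{k\le i}\int u_k\,\LL\phi .
\end{equation}
The choices $\phi=1$ and $\phi=y$ yield
\begin{equation}\label{moments}
\int j_i=0,\qquad S_i:=\int y\,j_i=\int v_i^2\,\hat u_i\le\int|y|\,\gamma\le1 .
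\end{equation}
The first relation reads $\int v_i^+u_i=\int v_i^-u_{i+1}$. It implies
\begin{equation}\label{m_bound}
|m_i|\int u_k\le\int|y|\,(u_i+u_{i+1})\le\frac1\Delta,
\end{equation}
where $k=i+1$ if $m_i\ge0$ and $k=i$ if $m_i<0$.

We can now match the histogram. Let $D_i=\Delta\sum_{k\le i}(\int u_k-\rho_k)$, so that $D_0=D_N=0$, and take
$A>1/(\Delta\min\rho_i)$. By Brouwer's theorem, the map that sends each $m_i$ to the point of $[-A,A]$ closest to
$m_i-D_i$ has a fixed point. Suppose that $\min D_k=D_i<0$ there. Then $m_i=A$, and $D_{i+1}\ge D_i$ gives
$\int u_{i+1}\ge\rho_{i+1}$. This contradicts Eq.~(\ref{m_bound}). Likewise, $\max D_k=D_i>0$ would give $m_i=-A$ and
$\int u_i\ge\rho_i$, again a contradiction. We thus have numbers $m_i$ for which
\begin{equation}
\int u_i=\rho_i\qquad\text{for all }i.
\end{equation}
They are kept from now on.

All estimates below are local. They hold for large $n$ and for $z_i$ in a compact set $K\subset I$, with constants $C$
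that may depend on $K$, $\rho$ and $\mu$, but not on $n$. On $K$ we have $1/C\le\rho_i\le C$ and
$|\bar\rho_{i+1}-\bar\rho_i|\le C\Delta$. The basic estimate follows from an entropy balance
(see Appendix~\ref{app_entropy}).

\begin{lemma}\label{lem_apriori}
With $U_i:=\sup_y u_i$, one has $\Delta\sum_{z_i\in K}(m_i^2+U_i^2)\le C$.
\end{lemma}

\section{Limit of small bins}
\label{sec_limit}

\noindent Consider the probability density on $I\times\mathbb R$ that equals $u_i(y)$ over bin $i$. Its marginals
converge to $\rho$ and $\gamma$. Along a subsequence, which we fix, it therefore converges weakly to a probability
measure $\pi$ with these marginals. For every $z\in I$ we define a distribution $j(z)$ in the variable $y$, and a
number $S(z)$, by
\begin{equation}\label{def_j}
\int j(z)\,\phi:=\int_{z'\le z}\LL\phi\;d\pi,\qquad S(z):=-\int_{z'\le z}y\;d\pi .
\end{equation}

In the following, $z_i\to z$ refers to a sequence of indices $i=i(n)$, possibly along a further subsequence. By
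Eq.~(\ref{tested}), $z_i\to z$ implies $j_i\to j(z)$ as distributions and $S_i\to S(z)$. Since
$\int|j_i|\le[S_i(\rho_i+\rho_{i+1})]^{1/2}\le C$, the current $j(z)$ is a finite signed measure. Letting $\phi\to1$ in
Eq.~(\ref{def_j}) shows that its total mass is zero. It does not vanish, however (see Appendix~\ref{app_current}).

\begin{lemma}\label{lem_nonzero}
For every $z\in I$ one has $S(z)>0$, and hence $j(z)\ne0$.
\end{lemma}

\noindent Suppose that $z_i\to z$ and $m_i\to\bar m\in[-\infty,\infty]$. As $j_i$ has the sign of $y-m_i$, we get
$j(z)\le0$ below $\bar m$ and $j(z)\ge0$ above $\bar m$. Both signs occur, by Lemma~\ref{lem_nonzero}. Consequently the
numbers
\begin{equation}
a(z):=\sup\operatorname{supp}j(z)^-,\qquad b(z):=\inf\operatorname{supp}j(z)^+
\end{equation}
are finite, the current vanishes on $(a,b)$, and
\begin{equation}\label{gap}
a(z)\le\bar m\le b(z)\qquad\text{for every limit point }\bar m .
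\end{equation}
In particular, $|m_i|\le C$ on $K$. This permits a second estimate (see Appendix~\ref{app_current}).

\begin{lemma}\label{lem_L2}
For every $A>0$, the integrals $\int_{-A}^Aj_i^2$ are bounded uniformly in $n$ and $z_i\in K$.
\end{lemma}

\noindent Thus $j(z)$ is a function. Both the convergence $j_i\to j(z)$ and the continuity of $z\mapsto j(z)$ hold
weakly in $L^2_{\rm loc}$. Large values of $|y|$ are controlled uniformly by $\int|v_i||j_i|=S_i\le1$.

\section{Continuity of the drift}
\label{sec_drift}

\noindent By Eq.~(\ref{gap}), the discrete drifts converge wherever the gap $(a,b)$ of the current is empty. We close
this gap by two opposing statements. The first says that $m_i$ cannot drop abruptly from left to right
(see Appendix~\ref{app_drop}).

\begin{lemma}\label{lem_drop}
Let $k<l$ be index sequences with $z_k,z_l\to z$, $m_k\to\beta$ and $m_l\to\alpha$. If none of the bins
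$k+1,\ldots,l$ is marked, then $\beta\le\alpha$.
\end{lemma}

\noindent The second says that the diffusion of $Y$ fills the gap unless there is such a drop
(see Appendix~\ref{app_spread}).

\begin{lemma}\label{lem_spread}
Let $r>0$ and $c\in\mathbb R$. Suppose that, along a subsequence, $m_i\le c$ holds eventually on every compact
subinterval of $(z-r,z)$. If $j(z)$ does not vanish identically on $(c,\infty)$, then it vanishes on no subinterval of
$(c,\infty)$.
\end{lemma}

\noindent The reflection $(z,y,m)\to(-z,-y,-m)$ gives the corresponding statement for $m_i\ge c$ on $(z,z+r)$.

Now let $z$ be unmarked, and suppose that $a<b$ at $z$. Take $z_i\to z$ with $m_i\to\bar m$. Then $\bar m<b$ or
$\bar m>a$, and by reflection we may assume the former. Choose $c\in(\bar m,b)$. There is an $r>0$ such that, for large
$n$, all $k\le i$ with $z_k\ge z-r$ obey $m_k\le c$. Otherwise a diagonal sequence would violate Lemma~\ref{lem_drop}.
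Lemma~\ref{lem_spread} then contradicts $j(z)=0$ on $(c,b)$. We conclude that
\begin{equation}
a(z)=b(z)=:m(z),
\end{equation}
and that $z_i\to z$ always implies $m_i\to m(z)$. Hence $m$ is continuous, and the convergence is locally uniform, away
from the marked point. Passing to the limit in the definition of $j_i$ gives
\begin{equation}\label{j_pi}
j(z,y)\,dz\,dy=[y-m(z)]\;d\pi .
\end{equation}

It remains to look at a marked point $z_*$. If the bounded function $m$ had no limit from the left, it would drop by a
fixed amount between pairs of points arbitrarily close to $z_*$ on this side. A diagonal sequence would again violate
Lemma~\ref{lem_drop}. The same holds on the right. Both one-sided limits therefore exist, and by Eq.~(\ref{gap}) they
lie in $[a(z_*),b(z_*)]$. Lemma~\ref{lem_spread} excludes $m(z_*-)<b(z_*)$, and its reflection excludes
$m(z_*+)>a(z_*)$. Thus
\begin{equation}\label{jump}
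m(z_*-)=b(z_*)\ge a(z_*)=m(z_*+).
\end{equation}
If $m$ jumps at all, it jumps downward, which means that $f$ jumps upward.

\section{Long-time behavior}
\label{sec_longtime}

\noindent We now show that $m$ realizes $\rho$. Since $m$ need not be Lipschitz continuous, we do not presume that
solutions of Eq.~(\ref{scaled}) are unique. That none of them reaches an end of $I$ in finite time is shown in
Appendix~\ref{app_spread}.

Let $F(z,y)\in[0,1]$ be the probability under $\pi$ that $Z\le z$, given $Y=y$. Equation~(\ref{def_j}) states that
\begin{equation}\label{F_eq}
\p_y(\gamma\,\p_yF)=\gamma\,\LL F=j .
\end{equation}
By Lemma~\ref{lem_L2}, $F(z,\cdot)$ is bounded in $H^2_{\rm loc}$, locally uniformly in $z$. It is also continuous in
$z$ with values in $L^1(\gamma)$. Hence $F$ and $\p_yF$ are jointly continuous. Because $F$ is bounded, no integration
constant appears in $\gamma\,\p_yF=\int_{-\infty}^yj$. The sign pattern of $j$ then shows that $F(z,\cdot)$ is
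non-increasing and not constant. Since $\int F\gamma=\int^z\rho\,dz'$, it follows that $F$ tends to $0$ and $1$ at the
left and right ends of $I$, locally uniformly in $y$.

Next we consider the reversed equation
\begin{equation}\label{reversed}
\dot B=m(B)-Y,\qquad B_0=z .
\end{equation}
A scalar equation of this type has a smallest and a largest solution \cite{filippov88}. Both are adapted to $Y$. The
largest one lies above every solution starting at or below $z$, and correspondingly for the smallest one. If $B$
reaches an end of $I$, we keep it there and assign to $F$ its limiting value. The following is proved in
Appendix~\ref{app_martingale}.

\begin{lemma}\label{lem_mart}
For every adapted solution of Eq.~(\ref{reversed}), $M_s=F(B_s,Y_s)$ is a martingale. Its limit $M_\infty$ takes only
the values $0$ and $1$. As $s\to\infty$, $B_s$ tends in probability to the left end of $I$ on $\{M_\infty=0\}$, and to
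the right end on $\{M_\infty=1\}$.
\end{lemma}

\noindent The limits $M_\infty$ for the smallest and the largest solution are ordered and have the same mean. They
therefore coincide.

Extend $Y$ to negative times, and fix $z$. For each $s$, the reversed force $\sigma\mapsto Y_{s-\sigma}$ has the same
law as $Y$. Let $\Lambda_s$ be the limit $M_\infty$ obtained with this force. Then $\Lambda_s$ is a stationary
functional of $Y$, hence mixing, and $\left<\Lambda_s|Y_s\right>=F(z,Y_s)$.

Let $Z$ be any solution of Eq.~(\ref{scaled}). The path $\sigma\mapsto Z_{s-\sigma}$ solves the reversed equation with
the reversed force and starts at $Z_s$. If $Z_s\le z$, the largest solution starting at $z$ is therefore at least $Z_0$
at time $\sigma=s$. By Lemma~\ref{lem_mart}, the probability that this happens together with $\Lambda_s=0$ tends to
zero. The smallest solution deals with $Z_s>z$ in the same way. We arrive at
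\begin{equation}\label{sync}
\mathbf 1\{Z_s\le z\}-\Lambda_s\to0\qquad\text{in probability.}
\end{equation}
It follows that the law of $(Z_s,Y_s)$ converges to $\pi$. The ergodic theorem for $\Lambda_s$ gives the convergence of
the fraction of time spent below $z$. Hence $m$ realizes $\rho$ for every value of $\mu$. The choice $\mu=1$ proves
Theorem~\ref{thm_exist}.

\section{Hidden barriers}
\label{sec_barrier}

\noindent Now let $\mu<1$. The marked bin has left no trace in the limiting density, but it has left one in the
current. For this bin, the Cauchy-Schwarz inequality and Eq.~(\ref{moments}) give
$\int j_i^+=\int v_i^+u_i\le\sqrt{\rho_i}$. Therefore
\begin{equation}\label{small_current}
\int j(z_*)^+\le\sqrt{\mu\,\rho(z_*)} .
\end{equation}
By Eq.~(\ref{jump}) and the weak continuity of $j$, the integral $\int j(z)^+=\int_{y>m(z)}j(z)$ tends to the left-hand
side as $z\downarrow z_*$.

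Take a smooth function $\zeta(z)$ that increases from $0$ to $1$, with $\zeta'$ supported in $(z_*,z_*+r)$. Then
\begin{equation}
\Pr[Z_s<z_*<Z_{s+\sigma}]\le\Pr[z_*<Z_{s+\sigma}<z_*+r]
+\int_s^{s+\sigma}\big<\zeta'(Z)\,[Y-m(Z)]^+\big>\,ds' .
\end{equation}
By Eq.~(\ref{j_pi}), the average in the last term tends to $\int\zeta'(z)\int j(z)^+\,dz$ as $s\to\infty$. Letting
$r\to0$ afterwards, we obtain the bound $\sigma\sqrt{\mu\rho(z_*)}$. Since $\sigma=\tau/\theta$, this gives
Eq.~(\ref{barrier}) once $\mu\rho(z_*)\le\nu^2\theta^2$.

Finally, for any one of these drifts, Eq.~(\ref{sync}) with $z=z_*$ shows that $\Pr[Z_s<z_*<Z_{s+\sigma}]$ converges to
$\Pr[\Lambda_0=1,\Lambda_\sigma=0]$. By mixing, this is positive for large $\sigma$. A single drift thus cannot obey
Eq.~(\ref{barrier}) for all $\nu$, and infinitely many different drifts must occur. This proves
Theorem~\ref{thm_barrier}.

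\section{Gaussian example}
\label{sec_example}

\noindent Let $g=1$, and let $p$ be a centered Gaussian density on $\mathbb R$. It is realized by $f(x)=-kx$, where
$k>0$ is fixed by $\left<X^2\right>=1/[2k(1+k\theta)]$. According to Theorem~\ref{thm_barrier}, it is also realized by
infinitely many nonlinear drifts. We show that none of these can be regular. No monotonicity of $f$ is assumed.

\begin{theorem}\label{thm_gauss}
Let $\theta>0$ and $g=1$. If a $C^\infty$ drift $f$ realizes a centered Gaussian density $p$, and
$\int|f'|\,p\,dx<\infty$, then $f$ is the linear drift above.
\end{theorem}

\noindent For the proof, let $\pi$ be a limit point of the time-averaged laws of $(Z_s,Y_s)$ with a deterministic
$Z_0$. Its marginals are $\rho$ and $\gamma$. We write $\left<\cdot\right>$ for averages under $\pi$, and $v=y-m(z)$.
By It\^o's formula, $\left<v\,\p_z\phi+\LL\phi\right>=0$ for $\phi\in C_c^\infty$, and also for smooth $\phi(z)$ with
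compactly supported derivative. The latter choice gives $\left<Y|z\right>=m(z)$, the identity of \cite{lehle18}. With
$\kappa:=\left<m^2\right>\le1$ we thus have $\left<Ym\right>=\kappa$. Cutting off $\phi=zy$ gives
$\left<ZY\right>=\left<Yv\right>$, that is,
\begin{equation}\label{Zm}
\left<Zm\right>=1-\kappa .
\end{equation}

By H\"ormander's theorem \cite{hoermander67}, $\pi$ has a smooth density $q\gamma$, and $\p_z(vq)=\LL q$. Let
$\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$, and define $H$ by $H''(q)=\chi(q)/q$ and $H(0)=H'(0)=0$. Then
\begin{equation}
\p_z[vH(q)]=m'\,(qH'-H)+\LL[H(q)]-\chi(q)\,(\p_yq)^2/q .
\end{equation}
Here $0\le H\le Cq$, and $qH'-H=\int_0^q\chi$ increases to $q$ as $\chi\uparrow1$. We integrate against $\gamma$ with
cutoffs in $z$ and $y$, remove the cutoffs, and let $\chi\uparrow1$. The result is
\begin{equation}\label{fisher_gauss}
\mathcal I:=\iint\gamma\,\frac{(\p_yq)^2}{q}\,dy\,dz=\left<m'\right>=\frac{\left<Zm\right>}{\left<Z^2\right>},
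\end{equation}
where the last step is Gaussian integration by parts in $z$.

For $\phi=m-\kappa y$ one finds $\iint\gamma\,\phi\,\p_yq\,dy\,dz=\left<Y\phi-\p_y\phi\right>=\kappa$ and
$\left<\phi^2\right>=\kappa(1-\kappa)$. As in the Cram\'er-Rao bound, the Cauchy-Schwarz inequality yields
$\kappa\le\mathcal I\,(1-\kappa)$. With Eqs.~(\ref{Zm}) and (\ref{fisher_gauss}), this reads
$\left<m^2\right>\left<Z^2\right>\le\left<Zm\right>^2$. Hence $m$ is proportional to $z$, and the variance fixes the
factor. This proves Theorem~\ref{thm_gauss}.

\section{Conclusions}

\noindent Every positive $C^1$ density is the exact long-time density of Eq.~(\ref{evolution_X}) for some continuous
drift, whatever the correlation time and the positive $C^1$ amplitude of the noise. If the drift is unknown, a histogram
therefore places no restriction on $\theta$ or $g$. Information at more than one time, such as the conditional
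increments used in \cite{lehle18}, is indispensable for estimating them.

Even for known $\theta>0$ and $g$, the histogram does not determine a drift that may have one upward jump, that is, a
potential with one concave kink. It then gives no lower bound on the rate of passages through any point.

The proofs yield continuity of the drift, but no higher regularity. We have also not decided whether two different
continuous drifts can realize the same density. Theorem~\ref{thm_barrier} allows a jump, and Theorem~\ref{thm_gauss}
covers only smooth drifts and Gaussian densities. Both questions remain open.

\appendix

\section{Entropy balance}
\label{app_entropy}

\noindent We prove Lemma~\ref{lem_apriori}. Let $T_i=\int(1+y^2)u_i$, so that $\Delta\sum T_i=2$ and $T_i\ge1/C$ on
$K$. Equation~(\ref{m_bound}) and the Cauchy-Schwarz inequality give $m_i^2\le C(T_i+T_{i+1})$. This is the first half
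of the lemma.

Next we bound the width of $u_i$. Integrating the identity $|v_i|=2v_i^+-v_{i-1}+m_i-m_{i-1}$ against $u_i$ and using
Eq.~(\ref{moments}), we find
\begin{equation}\label{width}
0\le w_i:=\frac1{\rho_i}\int|v_i|\,u_i\le m_i-m_{i-1}+C\big(\sqrt{S_i}+\sqrt{S_{i-1}}\big).
\end{equation}
In particular, $m_{i-1}-m_i\le C$.

Let $e_i=j_i\log\hat u_i$. For positive $u$ and $\hat u$ one has $\hat u\log u\le\hat u\log\hat u+u-\hat u$, with
equality for $u=\hat u$. Distinguishing the signs of the velocities gives
\begin{equation}
j_i(1+\log u_i)\ge e_i+v_iu_i,\qquad j_{i-1}(1+\log u_i)\le e_{i-1}+v_{i-1}u_i .
\end{equation}
We subtract these inequalities and insert Eq.~(\ref{FP}). With the identity
$(1+\log u)\LL^*u=\LL^*(u\log u)+u-u'^2/u$, this leads to
\begin{equation}\label{entropy}
e_i-e_{i-1}+\Delta\,\frac{u_i'^2}{u_i}\le(m_i-m_{i-1}+\Delta)\,u_i+\Delta\,\LL^*(u_i\log u_i).
\end{equation}
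Since $u_i\le\gamma/\Delta$, we may integrate over $y$, using cutoffs. With $E_i=\int e_i$ and $J_i=\int u_i'^2/u_i$,
we obtain
\begin{equation}\label{entropy_int}
E_i-E_{i-1}+\Delta J_i\le\rho_i\,(m_i-m_{i-1}+\Delta).
\end{equation}

From $U_i\le\int|u_i'|$ we get $U_i^2\le\rho_iJ_i$. To bound $E_i$, we use
$2|e_i|\le v_i^2\hat u_i+\hat u_i\log^2\hat u_i$ together with
\begin{equation}
u\log^2u\le C\,(u^2+u^{3/4}),\qquad u^{3/4}\le(1+y^2)\,u+(1+y^2)^{-3}.
\end{equation}
This gives $|E_i|\le C(U_i+U_{i+1}+T_i+T_{i+1})$.

Now take $\chi\in C^1_c(I)$ with $\chi\ge0$ and $\chi=1$ on $K$. Multiply Eq.~(\ref{entropy_int}) by
$\chi_i^2=\chi(z_i)^2$ and sum over $i$. On the right-hand side, replacing $\rho_i$ by $c_n\bar\rho_i$ affects only the
marked bin. It costs at most $C$, because $m_{i-1}-m_i\le C$. Summation by parts then bounds this side by
$C+C\Delta\sum|m_i|\le C$, where sums run over a neighborhood of the support of $\chi$.

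We also sum the terms $E_i-E_{i-1}$ by parts, using $|\chi_{i+1}^2-\chi_i^2|\le C\Delta(\chi_k+\Delta)$ for both $k=i$
and $k=i+1$. Altogether,
\begin{equation}
\Delta\sum\chi_i^2U_i^2\le C+C\Delta\sum\chi_iU_i+C\Delta^2\sum U_i .
\end{equation}
The last term is bounded, since $U_i\le1/\Delta$ and there are $O(1/\Delta)$ summands. The middle term is absorbed by
Young's inequality. This proves the second half of the lemma.

\section{Bounds on the current}
\label{app_current}

\noindent To prove Lemma~\ref{lem_nonzero}, note that $S\ge0$, and suppose that $S(z)=0$. Since $Y$ is Gaussian and
$\rho$ is locally bounded, Eq.~(\ref{def_j}) gives $S\le Cr\log(1/r)$ on $[z,z+2r]$ for small $r$.

Average Eq.~(\ref{width}) over the bins in $[z+r,z+2r]$. The differences $m_i-m_{i-1}$ telescope, and
$\Delta\max|m_i|\to0$ by Lemma~\ref{lem_apriori}. As $S_i$ converges locally uniformly, the average of $w_i$ is at most
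$C\sqrt{r\log(1/r)}$ for large $n$.

A probability density bounded by $U_i/\rho_i$ has a mean distance of at least $\rho_i/(4U_i)$ from any point. Thus
$U_i\ge\rho_i/(4w_i)$, and Jensen's inequality yields
\begin{equation}
\liminf_{n\to\infty}\;\Delta\!\!\sum_{z+r<z_i\le z+2r}\!\!U_i^2\ge\frac1{C\log(1/r)} .
\end{equation}
The sum of the right-hand side over $r=2^{-k}$ diverges, which contradicts Lemma~\ref{lem_apriori}. Hence $S(z)>0$. If
$j(z)$ were zero, then cutting off $\phi=y$ in Eq.~(\ref{def_j}) would give $S(z)=0$. So $j(z)\neq0$.

We turn to Lemma~\ref{lem_L2}. By convexity and Eq.~(\ref{FP}),
\begin{equation}
(j_i^+)^2-(j_{i-1}^+)^2\le2j_i^+(j_i-j_{i-1})=2\Delta\,v_i^+u_i\,\LL^*u_i\le\Delta\,v_i^+(\LL^*+1)(u_i^2).
\end{equation}
Let $\psi\in C_c^\infty(\mathbb R)$ be non-negative. Since $|m_i|\le C$, the distribution $(\LL+1)(\psi v_i^+)$ is a
measure of bounded total variation. Therefore
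\begin{equation}
\int\psi\,(j_i^+)^2-\int\psi\,(j_{i-1}^+)^2\le C\Delta\,U_i^2 .
\end{equation}
By Lemma~\ref{lem_apriori}, a fixed interval to the left of $K$ contains a point $z_k$ with $U_k\le C$, and there
$\int\psi\,(j_k^+)^2\le C$. Summing from $k$ onward and applying Lemma~\ref{lem_apriori} once more bounds
$\int\psi\,(j_i^+)^2$ on $K$. The negative parts follow by reflection.

\section{Exclusion of drops}
\label{app_drop}

\noindent We prove Lemma~\ref{lem_drop} by contradiction. Suppose that $\alpha<\beta$, and write $j$, $a$, $b$ for the
values at $z$. Then $a\le\alpha<\beta\le b$. For $\lambda\in[a,b]$ define
\begin{equation}
\Phi(\lambda):=\int\frac{j}{y-\lambda}=\int\frac{|j|}{|y-\lambda|}.
\end{equation}
This function is strictly convex, because $j\neq0$. We first show that $\Phi<\rho(z)$ on $(\alpha,\beta)$, and then
that the entropy balance requires the opposite on average.

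Let $\bar\beta$ and $\bar\alpha$ be the largest and the smallest limit point of $m_i$ over all sequences with
$z_i\to z$. Take such a sequence with $m_i\to\bar\beta$, and let $\delta>0$. For large $n$,
\begin{equation}
u_i=\frac{j_i}{y-m_i}\quad\text{for }y>b+\delta,\qquad u_i=\frac{|j_{i-1}|}{m_{i-1}-y}\quad\text{for }y<a-\delta .
\end{equation}
Here $\limsup m_{i-1}\le\bar\beta$. We integrate over bounded parts of these half-lines, let $n\to\infty$, and then
exhaust the complement of $[a,b]$. Since $\limsup\rho_i\le\rho(z)$, this gives $\Phi(\bar\beta)\le\rho(z)$. By
reflection, $\Phi(\bar\alpha)\le\rho(z)$. Strict convexity now implies
\begin{equation}\label{positive}
\int_\alpha^\beta[\rho(z)-\Phi(\lambda)]\,d\lambda>0 .
\end{equation}

For $0<\delta<1$, take a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $[a-\delta,b+\delta]$ and vanishes
outside $[a-2\delta,b+2\delta]$. For large $n$, all $m_i$ with $k\le i\le l$ lie within $\delta/2$ of $[a,b]$.
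Integrate Eq.~(\ref{entropy}) against $\psi$. With $u|\log u|\le1+u^2$ we obtain, for $k<i\le l$,
\begin{equation}\label{inner}
\int\psi\,(e_i-e_{i-1})\le(m_i-m_{i-1})\Big[\rho_i-\int(1-\psi)\,u_i\Big]+C_\delta\,\Delta\,(1+U_i).
\end{equation}

Put $\ell_i=\log|v_i|$. Where $\psi\ne1$, the velocities $v_i$ and $v_{i-1}$ have the same sign. If they are positive,
then $u_i=j_i/v_i$. If they are negative, then $u_i=j_{i-1}/v_{i-1}$. In both cases the inequality $x-1\ge\log x$ gives
\begin{equation}
(m_i-m_{i-1})\,u_i=(v_{i-1}-v_i)\,u_i\ge j_{i-1}\ell_{i-1}-j_i\ell_i+(j_i-j_{i-1})\,\tilde\ell,
\end{equation}
with $\tilde\ell=\ell_{i-1}$ in the first case and $\tilde\ell=\ell_i$ in the second. The function
$\LL[(1-\psi)\tilde\ell\,]$ is bounded by $C_\delta$. By Eq.~(\ref{FP}), the last term therefore contributes at most
$C_\delta\Delta$ in modulus when integrated against $1-\psi$. Since $e_i=j_i\log|j_i|-j_i\ell_i$, Eq.~(\ref{inner})
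becomes
\begin{equation}\label{G}
G_i-G_{i-1}\le\rho_i\,(m_i-m_{i-1})+C_\delta\,\Delta\,(1+U_i),\qquad
G_i:=\int\psi\,j_i\log|j_i|-\int j_i\,\ell_i .
\end{equation}

We sum over $k<i\le l$. The error terms tend to zero, by Lemma~\ref{lem_apriori} and $z_l-z_k\to0$. As no bin is
marked, summation by parts shows that $\sum\rho_i(m_i-m_{i-1})\to-\rho(z)(\beta-\alpha)$. The functions $\ell_k$ and
$\ell_l$ converge strongly in $L^2_{\rm loc}$, the currents converge weakly, and $S_i\le1$ controls the tails. Hence
\begin{equation}
\int j_k\ell_k-\int j_l\ell_l\;\to\;\int j\,\log\frac{|y-\beta|}{|y-\alpha|}=-\int_\alpha^\beta\Phi(\lambda)\,d\lambda .
\end{equation}
The sum of Eq.~(\ref{G}) thus yields
\begin{equation}\label{final_drop}
\int_\alpha^\beta[\rho(z)-\Phi(\lambda)]\,d\lambda\le\limsup_{n\to\infty}\sum_{i\in\{k,l\}}\int\psi\,\big|j_i\log|j_i|\big| .
\end{equation}

For $i\in\{k,l\}$, the sign of $j_i$ is that of $y-m_i$, and $m_i$ converges. Therefore $\int\psi|j_i|\to\int\psi|j|$.
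This limit is at most $C\sqrt\delta$, because $j$ is locally square integrable and vanishes on $(a,b)$. We use
$x|\log x|\le C(x^{1/2}+x^{3/2})$, the Cauchy-Schwarz inequality and Lemma~\ref{lem_L2}. They bound the right-hand side
of Eq.~(\ref{final_drop}) by $C\delta^{1/4}$, with $C$ independent of $\delta$. Letting $\delta\to0$ contradicts
Eq.~(\ref{positive}).

\section{Spreading of the current}
\label{app_spread}

\noindent We use the bump $\omega(y)=[(\varepsilon^2-y^2)^+]^3$. Near the ends of its support, $\omega''$ is positive
and much larger than $|\omega'|$. For every $C$ there is thus a $C'$ with
\begin{equation}\label{bump}
\omega''-C|\omega'|+C'\omega\ge0 .
\end{equation}

Under the assumptions of Lemma~\ref{lem_spread}, we eventually have $j_i=(y-m_i)u_i$ for $y>c$, with $-C\le m_i\le c$.
On the strip $(z-r,z)\times(c,\infty)$, the limit therefore obeys $j\,dz\,dy=V\,d\pi$ with a function $V$ between $y-c$
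and $y+C$. By continuity, $j(z)\ge0$ on $(c,\infty)$.

Let $y_1>c$ lie in the support of $j(z)$, and let $y_2>c$ be arbitrary. Take $\varepsilon$ so small that
$y_1,y_2>c+2\varepsilon$. For some $z'\in(z-r,z)$ close to $z$ we have $\int j(z')\,\omega(y-y_1)>0$. Let $h$ be the
affine function with $h(z')=y_1$ and $h(z)=y_2$, and set $\phi(x,y)=e^{Ax}\,\omega[y-h(x)]$. Equation~(\ref{def_j})
implies
\begin{equation}
\int j(z)\,\phi(z,\cdot)-\int j(z')\,\phi(z',\cdot)=\int_{z'<x\le z}(V\,\p_x\phi+\LL\phi)\,d\pi .
\end{equation}
On the support of $\phi$ we have $\varepsilon\le V\le C$. By Eq.~(\ref{bump}), the integrand is non-negative for large
$A$. Hence $\int j(z)\,\omega(y-y_2)>0$. As $y_2$ is arbitrary and $\varepsilon$ can be arbitrarily small, this proves
Lemma~\ref{lem_spread}.

The same bump shows that solutions of Eq.~(\ref{scaled}) stay in $I$. Suppose that one of them reaches the right end in
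finite time, while $Y\le A$. Choose $z'$ to the right of $Z_0$ and $z_*$. At the first passage through any level
$z\ge z'$ we have $\dot Z\ge0$, so $m(z)\le A$. From $\dot Z\le A+1-m(Z)$ we also get
\begin{equation}\label{finite_time}
\int_{z'}^{\sup I}\frac{dz}{A+1-m(z)}<\infty .
\end{equation}

Shift $\omega$ so that its support lies in $(A+1,\infty)$, and let $Q(z)=\int j(z)\,\omega$. Lemma~\ref{lem_spread},
with $c$ slightly above $m(z')$, gives $Q(z')>0$. By Eq.~(\ref{bump}), $\LL\omega\ge-C\omega$.
Equations~(\ref{def_j}) and (\ref{j_pi}) then yield $Q'\ge-CQ/(A+1-m)$ almost everywhere. By Eq.~(\ref{finite_time}),
$Q$ stays bounded away from zero. But Eq.~(\ref{def_j}) shows that $Q(z)\to\int\gamma\,\LL\omega=0$ at the right end.
This is a contradiction. The left end follows by reflection.

\section{Martingale property}
\label{app_martingale}

\noindent We prove Lemma~\ref{lem_mart}. Write $d\pi=\pi_z(dy)\,dz$. For almost every $z$, the measure $\pi_z$ has mass
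$\rho(z)$ and obeys $[y-m(z)]\,\pi_z(dy)=j(z,y)\,dy$. These two conditions determine a measure uniquely. Moreover, the
second moment of $\pi_z$ about $m(z)$ is at most $1$, so the family is locally tight. Since $\rho$, $m$ and $j$ are
continuous, $\pi_z$ has a version that is weakly continuous, and obeys both conditions, at all unmarked $z$.

Let $F^\delta$ be the convolution of $F$ in $y$ with a standard mollifier $\varphi_\delta$ supported in
$(-\delta,\delta)$. This function is smooth in $y$. It is locally Lipschitz in $z$, and $C^1$ at unmarked points, with
\begin{equation}
\p_zF^\delta=\int\varphi_\delta(y-y')\,\frac{\pi_z(dy')}{\gamma(y')} .
\end{equation}
By Eq.~(\ref{F_eq}) and the continuity of $\p_yF$, we have $\LL F^\delta=\varphi_\delta*(j/\gamma)+O(\delta)$ locally
uniformly.

We stop $(B,Y)$ when it leaves a compact set, and apply It\^o's formula to $F^\delta(B_s,Y_s)$. A marked point is no
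obstacle: $\dot B=0$ at almost all times spent there, so the formula follows by a further mollification in $z$. When
$(B_s,Y_s)=(z,y)$ with $z$ unmarked, the drift term equals
\begin{equation}
[m(z)-y]\,\p_zF^\delta+\LL F^\delta=\int(y'-y)\,\varphi_\delta(y-y')\,\frac{\pi_z(dy')}{\gamma(y')}+O(\delta).
\end{equation}
Its modulus is at most $C\pi_z\{y':0<|y'-y|<\delta\}+O(\delta)$. This is locally bounded, and it tends to zero for
every $(z,y)$.

At almost all times spent at a marked point, $\dot B=0$ forces $Y_s\in[a(z_*),b(z_*)]$. The drift term is then
$\LL F^\delta(z_*,Y_s)$. The function $\LL F^\delta(z_*,\cdot)$ converges in $L^2$ of this interval to
$j(z_*)/\gamma=0$, and $Y_s$ has a bounded density. So this contribution also vanishes as $\delta\to0$.

The stopped process $F(B_s,Y_s)$ is therefore a martingale. Since $F$ is bounded and attains its limits at the ends of
$I$ locally uniformly in $y$, the stopping can be removed. In particular, $M_s$ converges almost surely.

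Now fix $(z,y)\in I\times\mathbb R$. As $F(z,\cdot)$ is not constant, there is a $y'$ with $F(z,y')\ne F(z,y)$. Because
$m$ is locally bounded, we can find a neighborhood of $(z,y)$, a short time $\sigma$ and a constant $c>0$ with the
following property. Whenever $(B_s,Y_s)$ lies in this neighborhood, there is a conditional probability of at least $c$
that $Y$ moves close to $y'$ during the time $\sigma$, while $B$ stays close to $z$. On this event,
$|M_{s+\sigma}-M_s|\ge c$.

Since $M_s$ converges, the probability of finding $(B_s,Y_s)$ in this neighborhood tends to zero. The same then holds
for every compact subset of $I\times\mathbb R$. The law of $Y_s$ does not depend on $s$, so $B_s$ approaches the ends
of $I$ in probability. There $F$ tends to $0$ and $1$, respectively, which gives the remaining assertions of the lemma.

\end{document}
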